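\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Undecidability of Error Control for Loop-Free Programs with Three Arbitrarily Dependent Hypothesis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether one can verify that the number reported by a hypothesis testing program is a $p$-value, in the sense that it controls the type~I error under every dependence between the tests. We prove that this is undecidable, and $\Pi^0_1$-complete, for loop-free programs that run three tests. It remains so for symmetric rules that only add the three $p$-values, take maxima, and divide by a constant, and for the single level $0.05$. Hence no sound, computably axiomatized logic proves all true error guarantees for this fragment. We also construct a valid rule of this form that has no computable e-value certificate and no computable admissible improvement. The undecidability is sharp in two respects. For loop-free programs with polynomial arithmetic, validity is decidable for two tests, and the optimal correction factor can be computed to any precision for any number of tests.
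\end{abstract}

\begin{keyword}
program logic \sep statistical hypothesis testing \sep undecidability \sep $p$-value merging \sep admissibility
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A statistical analysis often runs several tests and reports one number. Readers treat that number as a $p$-value: if the claim is false, it should fall below $0.05$ in at most five percent of experiments. Whether this holds depends on how the outcomes of the tests were combined. It also depends on their joint distribution, which is usually unknown when the tests share data.

Kawamoto, Sato, and Suenaga~\cite{BHL} proposed to check such analyses by program verification. Their \emph{belief Hoare logic} (BHL) records the tests that a program executes, and its rules for combined tests allow any coupling of the test statistics. They trace the undecidability of BHL to loops and to its assertion language, and they observe that multiple comparisons and $p$-value hacking can be treated without loops. This suggests a natural goal: a verifier that accepts a loop-free analysis exactly when the reported number is a $p$-value.

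In this paper, we show that no such verifier exists. There is no algorithm that, given a positive integer $D$ and a term $\tau$ built from $p_1,p_2,p_3$, $+$, and $\max$, decides whether $\tau/D$ is a $p$-value under arbitrary dependence. The input--output behavior of these programs is expressible in linear real arithmetic, so the difficulty comes entirely from the unknown joint distribution.

\subsection{Contributions}

All results concern arbitrary dependence between the tests.
\begin{itemize}
\item We prove that validity is $\Pi^0_1$-complete for the rules $\tau/D$ above, even for symmetric rules and at the single level $0.05$ (Theorem~\ref{thm:main}).
\item We deduce that no sound, computably axiomatized logic is complete for these rules, and that control of the false discovery rate is undecidable for three hypotheses (Corollary~\ref{cor:main}).
\item We construct one valid rule $\tau/D$ with no computable e-value certificate. Every computable $p$-merging function below this rule can be strictly improved, so all of its admissible improvements are noncomputable (Theorem~\ref{thm:noncomp}).
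\item We show that the undecidability is sharp for loop-free programs with polynomial arithmetic. Validity is decidable for two tests, and the optimal correction factor is computable for any number of tests (Theorem~\ref{thm:positive}).
\end{itemize}
The last item follows from known duality and quantifier elimination. To our knowledge, the others are the first undecidability and noncomputability results for merging $p$-values.

\subsection{Related Work}

\emph{Program logics for statistics} include BHL~\cite{BHL} and its implementation StatWhy~\cite{StatWhy}. BHL is sound and relatively complete for a Kripke semantics of statistical beliefs. We study a different specification, namely a bound on the distribution of the reported number (Section~\ref{sec:example}). The union bound logic~\cite{aHL} and the type system Tacet~\cite{Tacet} give sound methods for proving probabilistic error bounds. Our results limit how far any such method can be extended.

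\emph{Merging $p$-values} under arbitrary dependence is well understood for particular families, such as averages~\cite{Ru82,VW20}. The closest work to ours is by Vovk, Wang, and Wang~\cite{VWW}. They represent admissible homogeneous rules by calibrators, using transport duality~\cite{Kellerer}, and show that every $p$-merging function has an admissible improvement. Li, Zhen, and Jin~\cite{LZJ} determine when the improved weighted arithmetic mean is admissible. C\^ot\'e and Wang~\cite{CW} give exact formulas for the worst-case probability of a convex set in two dimensions, and of one positively weighted linear inequality in any dimension. Our theorem shows that no exact decision procedure exists for finitely many such inequalities in three dimensions.

\emph{Hardness of marginal problems} has been studied for finite distributions, where several problems are NP-hard~\cite{Haus,AB}. De Loera and Onn~\cite{DLO} represent arbitrary rational polytopes as three-way transportation polytopes. These finite problems are decidable. In our setting the three marginals can be fixed to be uniform, and the input is one convex polytope.

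\emph{Our construction} uses several known ideas. Weighted automata can describe self-similar real functions~\cite{CK} and can evaluate Diophantine polynomials~\cite{SS}. Inseparable sets yield finite constraints with only noncomputable solutions~\cite{Hanf}. Projections of a sphere give uniform variables with constant sum~\cite{PW}, and Li, Zhen, and Jin~\cite{LZJ} use this coupling to force certificates to be affine. The new step is to embed a system of self-similar functional inequalities into the certificates of one convex rejection region.

\subsection{Plan of the Paper}

Section~\ref{sec:prelim} recalls the background, and Section~\ref{sec:example} gives an example. Section~\ref{sec:language} defines the programs. Section~\ref{sec:cert} presents certificates and the decidable cases. Section~\ref{sec:undec} states the main results and outlines the construction. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope. All proofs are in the appendices.

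\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are coordinatewise. A set $R\subseteq[0,\infty)^n$ is \emph{down-closed} if $0\le x\le x'\in R$ implies $x\in R$. A set or function is \emph{symmetric} if it is invariant under permutations of the coordinates.

\subsection{Valid $p$-Values}

A \emph{$p$-vector} is a random vector $P$ in $[0,1]^n$ with $\Pr[P_i\le t]\le t$ for all $i$ and all $t\in[0,1]$. Nothing else is assumed about its distribution.

\begin{definition}[Validity]
Let $F:[0,1]^n\to[0,\infty]$ be Borel and $\eps\in(0,1)$. The \emph{rejection region} of $F$ is $E_\eps(F)=\{p: F(p)\le\eps\}$. We call $F$ \emph{valid at level $\eps$} if $\Pr[P\in E_\eps(F)]\le\eps$ for every $p$-vector $P$, and \emph{valid} if it is valid at every level. Its \emph{optimal correction factor} is $c(F)=\inf\{c>0: cF\text{ is valid}\}$, where $\inf\emptyset=\infty$.
\end{definition}

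A \emph{$p$-merging function} is a valid nondecreasing function $G:[0,1]^n\to[0,1]$. It is \emph{admissible} if there is no other $p$-merging function $G'\le G$.

\subsection{Computability}

A problem is \emph{$\Pi^0_1$-complete} if it is many-one equivalent to the nonhalting problem. We call a real function \emph{computable} if an algorithm approximates its value at any given rational point to any given precision. This weak notion allows jumps, which makes our noncomputability results stronger. We use the following classical facts.
\begin{itemize}
\item The first-order theory of the ordered field $\R$ is decidable~\cite{Tarski}.
\item From an index of a computably enumerable (c.e.) set $S\subseteq\N$, one can compute an integer polynomial $Q$ such that $k\in S$ iff $Q(k,z_1,\dots,z_d)=0$ for some $z_1,\dots,z_d\in\N$~\cite{Mat}.
\item Emptiness of c.e.\ sets is $\Pi^0_1$-complete. There are disjoint c.e.\ sets $S_0,S_1$ that are \emph{inseparable}: no decidable set contains one and is disjoint from the other~\cite{Soare}.
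\end{itemize}

\section{Illustrating Example}\label{sec:example}

\begin{example}[Comparing drugs]\label{eg:drugs}
As in~\cite{BHL}, suppose that a new drug is compared with several existing drugs. Comparison $i$ has an alternative hypothesis $\varphi_i$ and returns a $p$-value $p_i$.

For the claim $\varphi_1\lor\varphi_2$, BHL derives the bound $p_1+p_2$, which is valid in the sense above. For $\varphi_1\land\varphi_2$, it derives $\min(p_1,p_2)$. This correctly bounds the probability, under both null hypotheses, that both statistics are as extreme as the observed ones. However, it does not control the type~I error: for independent uniform $p$-values, $\Pr[\min(P_1,P_2)\le0.05]=0.0975$. The classical rule that controls the error for a conjunction is $\max(p_1,p_2)$~\cite{Berger}.

Now consider the claim $\varphi_1\lor\varphi_2\lor\varphi_3$. Every term built from the $p_i$ by $+$ and $\max$ is valid, since it is at least one of the $p_i$. Such a term can be conservative. For instance, $\frac23(p_1+p_2+p_3)$ is still valid~\cite{Ru82}. To see this, fix $\eps$ and let $f(x)=\frac23\max(0,1-x/\eps)$. Then
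\[
\tfrac23(p_1+p_2+p_3)\le\eps\quad\Longrightarrow\quad f(p_1)+f(p_2)+f(p_3)\ge1 .
\]
Each $f(P_i)$ has expectation at most $\int_0^\infty f=\eps/3$, so Markov's inequality gives validity.
\end{example}

This proof consists of a deterministic implication and one integral. We will see that every valid program has a proof of this form. We will also see that the function $f$ may have to be noncomputable, even when the program only divides a $\{+,\max\}$-term by a constant.

\section{A Language for Testing Programs}\label{sec:language}

We use a sequential fragment of the language of~\cite{BHL} in which the data are accessed only through $n$ fixed tests:
\begin{align*}
e&::= q\mid v\mid e+e\mid e\cdot e\qquad(q\in\mathbb{Q}),\\
C&::=\mathtt{skip}\mid v:=e\mid v:=\mathtt{test}_i\mid C;C\\
&\qquad\mid\mathtt{if}\ e\le e\ \mathtt{then}\ C\ \mathtt{else}\ C\mid\mathtt{loop}\ e\le e\ \mathtt{do}\ C .
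\end{align*}
Variables are real and initially $0$. On input $p\in[0,1]^n$, every call of $\mathtt{test}_i$ returns $p_i$. Let $F_C(p)$ be the final value of a designated variable $\alpha$, with negative values read as $0$ and divergence read as $\infty$. This function is Borel. If $C$ is loop-free, a first-order definition of its graph over $\R$ can be computed from $C$.

The program reports $\alpha$ for the claim that at least one null hypothesis is false. When this claim is wrong, the tests return a $p$-vector. We therefore call $C$ \emph{valid} if $F_C$ is valid.

\begin{definition}[Max-sum rules]
A \emph{max-sum rule} is a function $\tau/D$, where $D$ is a positive integer and
\[
\tau::=p_1\mid p_2\mid p_3\mid\tau+\tau\mid\max(\tau,\tau).
\]
\end{definition}

Such a rule is computed by a loop-free program that calls each of three tests once. It is continuous, convex, nondecreasing, and positively homogeneous.

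\section{Certificates for Error Control}\label{sec:cert}

\subsection{Soundness and Completeness}

\begin{definition}[Certificates]
A \emph{certificate of cost $c$} for $E\subseteq[0,\infty)^n$ is a tuple of nonincreasing functions $f_1,\dots,f_n:[0,\infty)\to[0,1]$ such that
\[
\sum_i\int_0^\infty f_i(x)\,dx\le c
\qquad\text{and}\qquad
\sum_i f_i(x_i)\ge1\quad\text{for all }x\in E .
\]
\end{definition}

For a $p$-vector $P$, the variable $c^{-1}\sum_i f_i(P_i)$ is an \emph{e-value}: it is nonnegative and has expectation at most $1$. The next theorem restates a known duality~\cite{Kellerer,VWW}; see also~\cite[Lemma~3]{LZJ}. We include a proof because we need its quantitative form.

\begin{theorem}[Soundness and completeness of certificates]\label{thm:cert}
Let $E\subseteq[0,1]^n$ be Borel and $\eps\in(0,1)$. Then $\Pr[P\in E]\le\eps$ for every $p$-vector $P$ iff $E$ has a certificate of cost $\eps$.
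\end{theorem}

Thus a program $C$ is valid at level $\eps$ iff the ordinary Hoare triple
\[
\{\,p\in[0,1]^n\,\}\ \ C\ \ \{\,\alpha\le\eps\rightarrow\textstyle\sum_i f_i(p_i)\ge1\,\}
\]
is true for some nonincreasing $f_i:[0,\infty)\to[0,1]$ of total integral at most $\eps$.

\subsection{Decidable and Approximable Cases}

\begin{theorem}[Upper bounds]\label{thm:positive}
For loop-free programs $C$ with $n$ tests, the following hold.
\begin{enumerate}
\item If $n\le2$, validity is decidable.
\item Validity, and validity at a given rational level, are in $\Pi^0_1$.
\item It is decidable whether $c(F_C)$ is finite. If it is, it can be computed from $C$ to any given precision.
\end{enumerate}
\end{theorem}

We prove both theorems in~\ref{app:positive}.

\section{Undecidability of Error Control}\label{sec:undec}

\subsection{Main Results}

\begin{theorem}[Undecidability]\label{thm:main}
Validity of symmetric max-sum rules is $\Pi^0_1$-complete, and so is their validity at level $0.05$. Both statements remain true if only exchangeable $p$-vectors with exactly uniform marginals are allowed. In particular, validity of loop-free programs is $\Pi^0_1$-complete for each fixed $n\ge3$.
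\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Every sound proof system with a c.e.\ set of theorems fails to prove the validity of some valid symmetric max-sum rule. This remains true if it may use all true first-order sentences about the ordered field $\R$.
\item It is undecidable whether a loop-free procedure for three hypotheses controls the false discovery rate at level $0.05$ under arbitrary dependence.
\item It is undecidable whether a rational convex polytope in $[0,1]^3$ has probability at most $1/2$ under every distribution with uniform marginals.
\end{enumerate}
\end{corollary}

Every valid rule has certificates by Theorem~\ref{thm:cert}, and every $p$-merging function has an admissible improvement by~\cite[Proposition~2.4]{VWW}. Neither object need be computable.

\begin{theorem}[Noncomputability]\label{thm:noncomp}
There is a valid symmetric max-sum rule $F$ with the following properties.
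\begin{enumerate}
\item No certificate of cost $0.05$ for $E_{0.05}(F)$ is computable.
\item For every computable $p$-merging function $G\le F$, there is a computable $p$-merging function $G'\le G$ with $G'<G$ on a set of positive volume. In particular, no admissible $p$-merging function $G\le F$ is computable.
\end{enumerate}
\end{theorem}

We derive these results in~\ref{app:negative} from the following proposition.

\subsection{Encoding Enumerable Sets in a Polytope}

\begin{proposition}[Encoding]\label{prop:encode}
From indices of c.e.\ sets $S_0,S_1\subseteq\N$, one can compute a symmetric, down-closed, rational convex polytope $R\subseteq[0,3/2]^3$ and, uniformly in $k\in\N$, a rational $\Delta_k>0$ and rational points $a^k,b^k\in(0,1)^3$ with $a^k_i<b^k_i$ for all $i$, such that:
\begin{enumerate}
\item Some random vector $U$ with uniform marginals on $[0,1]$ lies in $R$ almost surely.
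\item If $S_0\cap S_1=\emptyset$, then $R$ has a certificate of cost $1$.
\item Every certificate of cost $1$ for $R$ satisfies
\[
\sum_i f_i(b^k_i)\ge1\quad(k\in S_0),\qquad
\sum_i f_i(a^k_i)\le1-\Delta_k\quad(k\in S_1).
\]
\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:encode} in~\ref{app:encode}. The idea is as follows.

A line segment in $R$ imposes a linear inequality on the values of a certificate along three intervals. Segments with different slopes compare the certificate with rescaled copies of itself. Finitely many such comparisons express a recursion on the digits of a real number, and this recursion evaluates a Diophantine polynomial at all points of $\N^{d+1}$. The vector $U$ leaves no slack in the cost. It thereby fixes the shape of the certificate outside the small intervals used for the computation.

The remaining difficulty is that $R$ must contain the convex hull of the segments, which adds unwanted inequalities. We construct $U$ so that a convex piecewise affine function vanishes on the segments and is strictly negative between different ones. The computation is then carried by a small perturbation of this function, and the unwanted inequalities hold automatically.

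\section{Discussion}\label{sec:discussion}

\subsection{Exact and Approximate Verification}

Theorem~\ref{thm:main} concerns exact error control. If a loop-free program is valid, the proof of Theorem~\ref{thm:positive} automatically verifies the program that reports $(1+n/m)\alpha$, for any chosen integer $m\ge1$. A verifier can therefore be complete up to any fixed relative loss, but not with zero loss. In the invalid instances of our reduction, $c(F)-1$ is positive but has no positive computable lower bound. The rules themselves are large and are not proposed for data analysis.

\subsection{Assumptions on the Tests}

The individual tests can be standard. Any vector with uniform marginals is the vector of $p$-values of three one-tailed $Z$-tests under a suitable coupling of their null distributions. Arbitrary coupling is essential to our proof, however. We make no claim about independent or jointly Gaussian statistics.

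Our results do not conflict with the relative completeness of BHL. That theorem concerns a different semantics, and it assumes an oracle for an assertion logic containing integer arithmetic.

\section{Conclusion}\label{sec:conclusion}

Under arbitrary dependence, exact verification of the type~I error of loop-free programs with polynomial arithmetic is possible for two tests and impossible for three. Sums and maxima already suffice for the impossibility, and they can force both certificates and admissible improvements to be noncomputable. We leave open whether validity is decidable when $\max$ is replaced by $\min$.

\begin{thebibliography}{99}
\bibitem{BHL} Y.~Kawamoto, T.~Sato, K.~Suenaga, Sound and relatively complete belief Hoare logic for statistical hypothesis testing programs, arXiv:2208.07074 (2022).
\bibitem{StatWhy} Y.~Kawamoto, K.~Kobayashi, K.~Suenaga, StatWhy: Formal verification tool for statistical hypothesis testing programs, arXiv:2405.17492 (2024).
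\bibitem{aHL} G.~Barthe, M.~Gaboardi, B.~Gr\'egoire, J.~Hsu, P.-Y.~Strub, A program logic for union bounds, in: Proc. ICALP, 2016.
\bibitem{Tacet} C.~Abuah, Tacet: A language and type system for automatic statistical validity accounting, arXiv:2608.27451 (2026).
\bibitem{Ru82} L.~R\"uschendorf, Random variables with maximum sums, Adv. Appl. Probab. 14 (1982) 623--632.
\bibitem{VW20} V.~Vovk, R.~Wang, Combining p-values via averaging, Biometrika 107 (2020) 791--808.
\bibitem{VWW} V.~Vovk, B.~Wang, R.~Wang, Admissible ways of merging p-values under arbitrary dependence, Ann. Statist. 50 (2022) 351--375.
\bibitem{Kellerer} H.~G.~Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984) 399--432.
\bibitem{LZJ} C.~Li, Z.~Zhen, B.~Jin, Admissibility of improved arithmetic p-merging functions, arXiv:2612.38767 (2026).
\bibitem{CW} B.~C\^ot\'e, R.~Wang, The upper copula capacity, arXiv:2611.25237 (2026).
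\bibitem{Haus} U.-U.~Haus, Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems, arXiv:1407.6475 (2014).
\bibitem{AB} J.~M.~Altschuler, E.~Boix-Adser\`a, Hardness results for multimarginal optimal transport problems, arXiv:2012.05398 (2020).
\bibitem{DLO} J.~A.~De~Loera, S.~Onn, All linear and integer programs are slim 3-way transportation programs, SIAM J. Optim. 17 (2006) 806--821.
\bibitem{CK} K.~Culik~II, J.~Karhum\"aki, Finite automata computing real functions, SIAM J. Comput. 23 (1994) 789--814.
\bibitem{SS} A.~Salomaa, M.~Soittola, Automata-Theoretic Aspects of Formal Power Series, Springer, 1978.
\bibitem{Hanf} W.~Hanf, Nonrecursive tilings of the plane.~I, J. Symb. Log. 39 (1974) 283--285.
\bibitem{PW} M.~D.~Perlman, J.~A.~Wellner, Squaring the circle and cubing the sphere: Circular and spherical copulas, Symmetry 3 (2011) 574--599.
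\bibitem{Tarski} A.~Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.
\bibitem{Mat} Y.~Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{Soare} R.~I.~Soare, Recursively Enumerable Sets and Degrees, Springer, 1987.
\bibitem{Berger} R.~L.~Berger, Multiparameter hypothesis testing and acceptance sampling, Technometrics 24 (1982) 295--300.
\end{thebibliography}

\appendix

\section{Proofs for Certificates and Upper Bounds}\label{app:positive}

\subsection{Step Certificates}

\begin{lemma}\label{lem:step}
Let $E\subseteq[0,1]^n$ be Borel, and suppose that $\Pr[P\in E]\le\eps$ for every $p$-vector $P$. Let $m\ge1$, $s=\eps/m$, and $J=m+n+1$. Then there are $d_{ij}\ge0$, for $1\le i\le n$ and $1\le j\le J$, such that
\begin{equation}\label{eq:step}
\sum_{i,j}j\,d_{ij}\le m+n
\qquad\text{and}\qquad
\sum_{(i,j):\,p_i\le js}d_{ij}\ge1\quad\text{for all }p\in E .
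\end{equation}
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $k(t)$ be the least $j\in\{1,\dots,J\}$ with $t\le js$, or $J+1$ if there is none. Then $(k(t)-1)s\le t$. Choose one point of $E$ for each vector $(k(p_1),\dots,k(p_n))$ that occurs in $E$.

Minimizing $\sum js\,d_{ij}$ subject to the second condition in~\eqref{eq:step} is a finite linear program. Its dual maximizes the mass of a measure $\mu$ on the chosen points, subject to $\mu[k(p_i)\le j]\le js$ for all $i$ and all $j\le J$. If the lemma fails, duality gives a feasible $\mu$ of mass greater than $(m+n)s$. By scaling, we may also assume that its mass is at most $Js$.

For $i=1,\dots,n$ in turn, remove mass $s$ from $\mu$, starting with the points where $k(p_i)$ is smallest. The remainder $\mu'$ has mass greater than $ms=\eps$, and $\mu'[k(p_i)\le j]\le(j-1)s$ for all $j\le J+1$. Hence $\mu'[p_i\le t]\le(k(t)-1)s\le t$ for all $t\in[0,1]$. In particular, its mass is at most $1$. Placing the missing mass at $(1,\dots,1)$ gives a $p$-vector with $\Pr[P\in E]>\eps$, a contradiction.
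\end{proof}

Given~\eqref{eq:step}, the functions $f_i=\min\bigl(1,\sum_j d_{ij}\mathbf 1_{[0,js]}\bigr)$ form a certificate of cost $(1+n/m)\eps$.

\subsection{Proof for Soundness and Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $(f_i)$ be a certificate of cost $c$, and let $P$ be a $p$-vector. Each set $\{f_i>u\}$ is empty or an interval starting at $0$, so $P_i$ lies in it with probability at most its length. Integration over $u$ gives $\mathbb{E}f_i(P_i)\le\int f_i$. Markov's inequality then gives $\Pr[P\in E]\le c$.

Conversely, take the certificates supplied by Lemma~\ref{lem:step} for $m=1,2,\dots$. By Helly's selection theorem, a subsequence converges at every point to nonincreasing functions $f_i$. The inequality on $E$ passes to the limit, and Fatou's lemma bounds the cost by $\eps$.
\end{proof}

\subsection{Proof for the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
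Write $F=F_C$.

(1) By adding an unused test, we may assume $n=2$. We claim that $F$ is valid at level $\eps$ iff there are $a,b\ge0$ with $a+b\le\eps$ and $E_\eps(F)\subseteq\{p_1\le a\}\cup\{p_2\le b\}$. Sufficiency is the union bound. For necessity, take a certificate of cost $\eps$. For $u\in(0,1)$, let $a(u)$ and $b(u)$ be the lengths of $\{f_1\ge u\}$ and $\{f_2\ge1-u\}$. Every such pair satisfies the inclusion. Since $\int_0^1(a(u)+b(u))\,du\le\eps$, one of them has sum at most $\eps$. Validity is therefore a first-order sentence over $\R$.

(2) Let $V_m(F)$ state that, for every $\eps\in(0,1)$, condition~\eqref{eq:step} has a nonnegative solution for $E=E_\eps(F)$. This is a first-order sentence, so it is decidable. If $F$ is valid, then $V_m(F)$ holds. If $V_m(F)$ holds, then $\Pr[F(P)\le\eps]\le(1+n/m)\eps$ for all $\eps$ and $P$. Hence $F$ is valid iff $V_m(F)$ holds for all $m$. The same argument applies to a fixed rational level.

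(3) Suppose that $cF$ is valid. Then $\min_i p_i\le cF(p)$ for every $p$. Otherwise, placing mass $\min_i p_i$ at $p$ and the rest at $(1,\dots,1)$ would violate a level between these two numbers. Conversely, if $\min_i p_i\le cF(p)$ everywhere, then $ncF$ is valid by the union bound. We can thus decide whether $c(F)$ is finite, and find an upper bound when it is.

For rational $c>0$, the truth of $V_m(cF)$ implies $c(F)\le(1+n/m)c$, and its falsity implies $c(F)\ge c$. Testing a fine grid of values $c$ with a large $m$ gives any desired precision.
\end{proof}

\section{Proof for the Encoding}\label{app:encode}

\subsection{Functional Inequalities}

A \emph{system} has finitely many unknown functions $H_v:[0,1]\to\R$ and finitely many constraints
\[
\sum_j q_j\,H_{v_j}(A_jt)\le\theta(t)\qquad(t\in[0,1]).
\]
Here the $q_j$ are rational, $\theta$ is a rational affine function, and each $A_j$ is a nonconstant rational affine map of $[0,1]$ into itself. An equation abbreviates two constraints. A \emph{weak solution} satisfies each constraint for almost every $t$. An \emph{$L$-solution} satisfies each constraint everywhere, and its functions are $L$-Lipschitz and bounded by $L$ in absolute value.

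\begin{lemma}\label{lem:system}
From indices of $S_0,S_1$, one can compute a system with a distinguished unknown $Y$, an integer $L$ and, uniformly in $k$, a rational $\gamma_k>0$ and a nondegenerate rational interval $J_k\subseteq[0,1]$, such that:
\begin{enumerate}
\item If $S_0\cap S_1=\emptyset$, the system has an $L$-solution.
\item In every weak solution, $Y\le0$ almost everywhere on $J_k$ for $k\in S_0$, and $Y\ge\gamma_k$ almost everywhere on $J_k$ for $k\in S_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_0,Q_1$ be integer polynomials in $z=(z_0,\dots,z_d)$ such that $k\in S_i$ iff $Q_i$ has a zero in $\N^{d+1}$ with $z_0=k$. Put
\[
B=d+2,\qquad\gamma=\frac1{2B},\qquad A_jt=\frac{j+t}{B}\quad(0\le j\le d+1),
\]
and write $A_*=A_{d+1}$. The unknowns are $T$, $Y$, and $H_M$ for every monomial $M$ of degree at most $2\max(\deg Q_0,\deg Q_1,0)$. For a polynomial $Q$ within this degree bound, $H_Q$ denotes the corresponding linear combination of the $H_M$. With $e_j$ the $j$-th unit vector, the constraints are
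\begin{align}
&T(t/2)=T(1-t/2)=t/2,\label{eq:tent}\\
&H_M(A_*t)=M(0)\,T(t),\quad H_M(A_jt)=\gamma H_{M(z+e_j)}(t)\quad(0\le j\le d),\label{eq:poly}\\
&Y(A_jt)=\gamma Y(t)\quad(1\le j\le d),\label{eq:copy}\\
&H_{1-Q_1^2}(t)\le Y(t)\le H_{Q_0^2}(t).\label{eq:sandwich}
\end{align}
For a word $w=j_1\cdots j_r$ over $\{0,\dots,d\}$, let $A_w=A_{j_1}\circ\dots\circ A_{j_r}$, and let $\#w\in\N^{d+1}$ count its letters.

We first prove (2). In a weak solution, \eqref{eq:tent} gives $T(t)=\min(t,1-t)$ almost everywhere. Nonconstant affine maps and their inverses preserve null sets. Hence induction on $w$ using~\eqref{eq:poly} gives, for almost every $t$,
\begin{equation}\label{eq:words}
H_Q(A_wA_*t)=\gamma^{|w|}\,Q(\#w)\,\min(t,1-t).
\end{equation}
Let $k\in S_i$. Choose a word $w'$ over $\{1,\dots,d\}$ such that $w=w'0^k$ satisfies $Q_i(\#w)=0$. By~\eqref{eq:copy}, $Y(A_wA_*t)=\gamma^{|w'|}Y(A_0^kA_*t)$ almost everywhere. By~\eqref{eq:sandwich} and~\eqref{eq:words}, $Y(A_0^kA_*t)$ is almost everywhere at most $0$ if $i=0$, and at least $\gamma^k\min(t,1-t)$ if $i=1$. We take $J_k=A_0^kA_*([\frac14,\frac34])$ and $\gamma_k=\gamma^k/4$.

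For (1), note that the intervals $A_wA_*([0,1])$ have disjoint interiors, because the digit $d+1$ does not occur in $w$. For any function $Q$ on $\N^{d+1}$, define $\widehat Q$ on these intervals by the right side of~\eqref{eq:words}, and as $0$ elsewhere. This is a sum of tents with disjoint interiors. It vanishes at $0$, and its Lipschitz constant is at most $B\sup_w2^{-|w|}|Q(\#w)|$. This quantity has a computable bound for our monomials and for all functions with values in $\{0,1\}$.

Let $\chi(z)=1$ if $z_0\in S_1$, and $\chi(z)=0$ otherwise. Set $T(t)=\min(t,1-t)$, $H_M=\widehat M$, and $Y=\widehat\chi$. Then \eqref{eq:tent}--\eqref{eq:copy} hold everywhere. If $S_0$ and $S_1$ are disjoint, then $1-Q_1^2\le\chi\le Q_0^2$ on $\N^{d+1}$, which gives~\eqref{eq:sandwich}.
\end{proof}

We next put the system into a normal form. Clear denominators and repeat terms, so that all coefficients are $\pm1$. While a constraint has more than three terms, replace two of them by a new unknown $W(t)$, and require their sum minus $W(t)$ to be at most $0$. Pad shorter constraints with an unknown $O$ subject to $\pm(O+O+O)\le0$. Each constraint now reads $\sum_{j=1}^3s_jH_{v_j}(A_jt)\le\theta(t)$ with signs $s_j$. Give it three \emph{private} unknowns $X_1,X_2,X_3$, and replace it by
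\begin{align}
s_jH_{v_j}(A_jt)-X_j(t)&\le\theta_j(t)\qquad(j=1,2,3),\label{eq:link}\\
X_1(t)+X_2(t)+X_3(t)&\le0,\label{eq:sum}
\end{align}
where $\theta_1=\theta$ and $\theta_2=\theta_3=0$.

A weak solution of the new system restricts to one of the old system. An $L$-solution of the old system extends to the new one by making each defining inequality an equality, with a computable increase in $L$. Thus Lemma~\ref{lem:system} holds for a system consisting of constraints~\eqref{eq:link} and~\eqref{eq:sum}. We fix such a system.

\subsection{Placing the Unknowns on the Line}

Each unknown $v$, including the private ones, has two \emph{literals} $v^+$ and $v^-$. They will carry $H_v$ and $-H_v$. We form a \emph{pair} $\{v^+,v^-\}$ for each unknown, a \emph{pair} $\{v_j^{s_j},X_j^-\}$ for each constraint~\eqref{eq:link}, and a \emph{triple} $\{X_1^+,X_2^+,X_3^+\}$ for each constraint~\eqref{eq:sum}. The pairs are distinct, the triples are disjoint, and every pair contains a negative literal.

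We choose a rational \emph{site} $c_\lambda$ for each literal $\lambda$ so that every triple has sum zero. The site of a pair $\{\lambda,\lambda'\}$ is $-c_\lambda-c_{\lambda'}$. All sites can be made distinct. Indeed, a coincidence is forced only if its linear form is a combination of the triple sums.
\begin{itemize}
\item For a literal and a pair, the form involves a negative literal, which occurs in no triple.
\item For two literals or two pairs, the form is nonzero, has coefficient sum zero, and involves at most four literals. A nonzero combination of disjoint triples with coefficient sum zero involves at least six.
\end{itemize}
So it suffices to avoid finitely many proper subspaces, and suitable sites can be found by search.

Let $\eta=1/100$, and call $[-\eta,\eta]$ the \emph{zone}. Scale the sites into $[-\eta/2,\eta/2]$. Choose a positive rational $\kappa\le\eta/2$ of which all sites are integer multiples. Put $\ell=\kappa/100$ and $r(u)=21-u$. Let $\ell_{v^+}=-2\ell$ if $v$ is one of the private unknowns $X_3$, and $\ell_{v^+}=\ell$ otherwise. Define
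\[
\ell_{v^-}=\ell_{v^+}\frac{r(c_{v^+})}{r(c_{v^-})},\qquad
u_\lambda(t)=c_\lambda+\ell_\lambda t,\qquad
I_\lambda=u_\lambda([-2,2]).
\]
Let $N_v$ be the range of $-u_{v^+}-u_{v^-}$ on $[-2,2]$. Each $I_\lambda$ and each $N_v$ lies within $\kappa/10$ of its own site, so these intervals are pairwise disjoint.

The \emph{cuts} are $\pm\eta$, the endpoints of all $I_\lambda$ and $N_v$, and the odd multiples of $\kappa/2$ in the zone. A \emph{cell} is a closed interval between consecutive cuts. Each $I_\lambda$ and each $N_v$ is a cell. The cells other than the $I_\lambda$ are \emph{neutral}.

For a small parameter $\delta\ge0$, we define three kinds of \emph{coding segments} in $\R^3$.
\begin{itemize}
\item The \emph{negation segment} of an unknown $v$ is
\[
\bigl(u_{v^+}(t),\ u_{v^-}(t),\ -u_{v^+}(t)-u_{v^-}(t)\bigr),\qquad t\in[-2,2].
\]
\item The \emph{link segment} of~\eqref{eq:link}, with $\lambda=v_j^{s_j}$ and $\lambda'=X_j^-$, is
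\[
\bigl(u_\lambda(A_jt),\ u_{\lambda'}(t),\ -u_\lambda(A_jt)-u_{\lambda'}(t)-\delta\theta_j(t)\bigr),\qquad t\in[0,1].
\]
\item The \emph{sum segment} of~\eqref{eq:sum} is
\[
\bigl(u_{X_1^+}(t),\ u_{X_2^+}(t),\ u_{X_3^+}(t)\bigr),\qquad t\in[0,1].
\]
\end{itemize}
We always require $\delta\max|\theta_j|\le\kappa/10$. Then each coordinate of a coding segment stays in one cell and within $\kappa/5$ of one site. The third coordinate of a link segment stays in the interior of a neutral cell. The three sites of a segment are distinct, and different segments have different sets of sites. For $\delta=0$, all coding segments lie in the plane $\Pi=\{u\in\R^3:u_1+u_2+u_3=0\}$.

\subsection{A Coupling with a Nonincreasing Density}

The \emph{load} of a measure on $\R^3$ is the sum of its three marginals. We build a finite measure $\nu$ on $\Pi$, independent of $\delta$, from three kinds of parts.

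\smallskip\noindent\textbf{Blocks.} Put $\omega=6+2\eta$. The two \emph{blocks} are the intersections of $\Pi$ with the boxes
\[
[-4,-1-2\eta]\times[\eta,2]\times[\eta,3]
\qquad\text{and}\qquad
[-4,-\eta]\times[-4,-\eta]\times[2,\omega].
\]
In each box, the midpoints $m_i$ of the sides sum to zero, and the side lengths satisfy the strict triangle inequalities. Choose noncollinear vectors $w_1,w_2,w_3\in\R^3$ with sum zero whose norms are the half-lengths of the sides. Let $Z$ be uniform on the unit sphere. By Archimedes' theorem, $m_i+\langle Z,w_i\rangle$ is uniform on the $i$-th side. The vector of these three variables has a positive density on an open elliptical region of $\Pi$, whose projections are the interiors of the sides. We give this distribution mass $24$ in the first block and mass $44$ in the second.

\smallskip\noindent\textbf{Negation segments.} We spread mass $4|\ell_{v^+}|\,r(c_{v^+})$ uniformly on the negation segment of $v$. Its load has density $r(c_{v^\pm})$ on $I_{v^\pm}$. On $N_v$ it has the constant density $r(c_{v^+})r(c_{v^-})/(r(c_{v^+})+r(c_{v^-}))<11$.

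\smallskip\noindent\textbf{Fillers.} The \emph{filler} of a neutral cell $[y,y']$ is the segment
\begin{equation}\label{eq:filler}
\text{from}\quad(y,\,-4,\,4-y)\quad\text{to}\quad(y',\,-2-y',\,2).
\end{equation}
We spread on it uniformly the positive mass that raises the load density on $[y,y']$ to $r((y+y')/2)$. The total mass of all fillers is at most $22\cdot2\eta=0.44$.

\begin{lemma}\label{lem:load}
The load of $\nu$ has a positive, nonincreasing, rational step density $\rho$ on $[-4,\omega]$. It drops strictly at every cut and at $3$.
\end{lemma}

\begin{proof}
To the left of the zone, every contributing interval starts at $-4$. Hence $\rho$ is nonincreasing there, and it is at least $88/3.99>22$. On each cell, $\rho$ equals the value of $r$ at the midpoint. These values decrease strictly and lie in $(20.9,21.1)$. On $(\eta,2)$, we have $\rho=24/1.99+24/2.99<20.1$.

At $2$, the density loses $24/1.99>12$ and gains at most $44/4.02+0.44/1.99<11.2$. No contributing interval starts to the right of $2$, and one ends at $3$. The last value is $44/4.02>0$.
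\end{proof}

Extend $\rho$ to $[-4,\infty)$ by its last value, and define
\[
\Lambda(u)=\frac{\int_{-4}^u\rho}{\int_{-4}^\omega\rho},\qquad\psi=\Lambda^{-1}:[0,\infty)\to[-4,\infty).
\]
We apply $\Lambda$ to vectors coordinatewise. The function $\psi$ is increasing, convex, and piecewise affine with rational data. By Lemma~\ref{lem:load}, it has a kink at $\Lambda(y)$ whenever $y$ is a cut or $y=3$. Also $\Lambda(\omega)=1$, and $\Lambda(7)<3/2$ because the denominator is at least $3(24+44)$.

Normalize $\nu$, permute the coordinates uniformly at random, and apply $\Lambda$. The resulting vector $U$ has uniform marginals on $[0,1]$.

\subsection{The Polytope}

The \emph{background points} are the points of the blocks and fillers, the point $(-\frac72,-\frac72,7)$, and all their coordinate permutations. Let $K_0$ be the convex hull of their images under $\Lambda$. This is a rational polytope, because $\Lambda$ is piecewise affine.

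Let $K_1^\delta,\dots,K_m^\delta$ be the images under $\Lambda$ of all coordinate permutations of all coding segments. They are segments, because $\Lambda$ is affine on each cell. Put $K_0^\delta=K_0$ and
\[
R_\delta=\bigl\{x\ge0:\ x\le x'\text{ for some }x'\in\operatorname{conv}(K_0^\delta\cup\dots\cup K_m^\delta)\bigr\}.
\]
For rational $\delta$, this is a symmetric, down-closed, rational polytope in $[0,3/2]^3$. It contains $U$ almost surely, which gives part~(1) of Proposition~\ref{prop:encode}.

Let $\Psi(x)=\psi(x_1)+\psi(x_2)+\psi(x_3)$. This convex function vanishes on the image of every point of $\Pi\cap[-4,\infty)^3$. Thus $\Psi\le0$ on the convex hull of the sets $K_j^0$.

\begin{lemma}[Separation]\label{lem:sep}
One can compute a rational $c_0>0$ such that:
\begin{enumerate}
\item $\Psi((x+x')/2)\le-c_0$ whenever $x\in K_i^0$, $x'\in K_j^0$, and $i\ne j$.
\item $\Psi(x)\le-c_0$ whenever $x\in K_0$ and some $\psi(x_i)$ lies in some $u_\lambda([-\frac32,\frac32])$.
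\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, the argument of $\Psi$ ranges over a computable finite union of rational polytopes. The maximum of $\Psi$ there is attained at a vertex. It therefore suffices to prove that $\Psi<0$ on these sets.

Call two points of $\Pi$ \emph{separated} if, in some coordinate, a cut or the number $3$ lies strictly between their values. Consider a convex combination, with positive weights, of images of points of $\Pi$. If two of these points are separated, then Jensen's inequality is strict in that coordinate, and $\Psi<0$ at the combination.

(1) Suppose $i,j\ge1$. The two permuted segments have different sites in some coordinate, so an odd multiple of $\kappa/2$ separates their points. Now suppose $i=0$. Every background point has a coordinate of absolute value at least $\eta$. If $c$ is the site of the coding segment in that coordinate, one of the cuts $c\pm\kappa/2$ separates the two points. Since $x$ is a convex combination of images of background points, the claim follows.

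(2) By symmetry, suppose that $\psi(x_1)$ lies in the interior of $I_\lambda=[y,y']$. Write $x$ as a convex combination, with positive weights, of images of background points. Suppose that no two of them are separated. Since $y$ and $y'$ are cuts, all their first coordinates lie in $[y,y']$. No background point has a coordinate in $(y,y')$, so both $y$ and $y'$ occur.

A background point with first coordinate $y$ comes from the filler of the cell that ends at $y$. By~\eqref{eq:filler}, its other coordinates are $-2-y$ and $2$, in some order. A background point with first coordinate $y'$ comes from the filler of the cell that starts at $y'$. Its other coordinates are $-4$ and $4-y'$. In the coordinate where the second point equals $4-y'>3$, the first is less than $3$. The two points are separated, a contradiction.
\end{proof}

\subsection{From Solutions to Certificates}

\begin{lemma}\label{lem:complete}
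One can compute a rational $\delta>0$ such that, if the system has an $L$-solution, then $R_\delta$ has a certificate of cost $1$.
\end{lemma}

\begin{proof}
Take an $L$-solution. Extend each $H_v$ to $[-2,2]$ by interpolating linearly to $0$ at $\pm\frac32$ and setting it to $0$ beyond. Define $h(u_{v^\pm}(t))=\pm H_v(t)$, and let $h=0$ outside the intervals $I_\lambda$. Put
\[
g=\psi+\delta\,h\circ\psi,\qquad
\Xi(x)=\sum_i h(\psi(x_i)),\qquad
\Gamma(x)=\sum_i g(x_i)=\Psi(x)+\delta\,\Xi(x).
\]
The supremum norms and Lipschitz constants of $h$ and $\Xi$ have bounds computable from $L$ and the construction above. The same is true of all implied constants below. They depend neither on $\delta$ nor on the solution. Hence the finitely many smallness conditions on $\delta$ can be met by a computable choice, whether or not a solution exists.

For small $\delta$, the function $g$ is nondecreasing. We show that $\Gamma\le0$ on $R_\delta$.

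First consider a single set $K_j^\delta$. On the image of a negation segment, $\Gamma=0$. On the image of a link or sum segment, $\Gamma$ equals $\delta$ times the left side minus the right side of~\eqref{eq:link} or~\eqref{eq:sum}, so $\Gamma\le0$. At a point of $K_0$, either $\Xi=0$, or $\Psi\le-c_0$ by Lemma~\ref{lem:sep}(2). In both cases $\Gamma\le0$ for small $\delta$.

Next let $x=\sum_{j=0}^m\xi_jx^j$ be a convex combination with $x^j\in K_j^\delta$. Let $\xi_i$ and $\xi_{i'}$ be the largest and second largest weights, with $i\ne i'$. We may assume $\xi_{i'}>0$. Put $\mu=1-\xi_i+\xi_{i'}$, so that $0<\mu\le1$ and $\mu\le(m+1)\xi_{i'}$. Then
\[
x=(1-\mu)x^i+\mu\bar x,
\]
where $\bar x$ is a convex combination of the $x^j$ in which both $x^i$ and $x^{i'}$ have weight $\xi_{i'}/\mu\ge1/(m+1)$. Each $x^j$ is within $O(\delta)$ of $K_j^0$. Convexity of $\Psi$ and Lemma~\ref{lem:sep}(1) therefore give $\Psi(\bar x)\le-2c_0/(m+1)+O(\delta)$. Since $|x-x^i|=O(\mu)$, we obtain
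\begin{align*}
\Gamma(x)&\le(1-\mu)\Psi(x^i)+\mu\Psi(\bar x)+\delta\,\Xi(x^i)+O(\delta\mu)\\
&\le(1-\mu)\Gamma(x^i)+\mu\Bigl(-\frac{2c_0}{m+1}+O(\delta)\Bigr)\le0
\end{align*}
for small $\delta$. As $g$ is nondecreasing, $\Gamma\le0$ on all of $R_\delta$.

Finally, $h$ vanishes at every coordinate of a block or filler point. Hence $\Gamma(U)=0$ almost surely, and $\int_0^1g=0$. Also $g(0)=-4$ and $g(1)=\omega$. Let
\[
f_1=f_2=f_3=\tfrac13\max(0,\,1-g/\omega).
\]
These functions are nonincreasing, take values in $[0,1]$, vanish beyond $1$, and each has integral $1/3$. On $R_\delta$, we have $\sum_i f_i(x_i)\ge1-\Gamma(x)/(3\omega)\ge1$.
\end{proof}

We fix this $\delta$ and put $R=R_\delta$. Lemmas~\ref{lem:system}(1) and~\ref{lem:complete} give part~(2) of Proposition~\ref{prop:encode}.

\subsection{From Certificates to Solutions}

It remains to prove part~(3). Let $(f_1,f_2,f_3)$ be any certificate of cost $1$ for $R$. Since $U\in R$ almost surely,
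\[
1\le\mathbb{E}\sum_i f_i(U_i)=\sum_i\int_0^1f_i\le\sum_i\int_0^\infty f_i\le1 .
\]
Thus $\sum_i f_i(U_i)=1$ almost surely, and each $f_i$ vanishes on $(1,\infty)$. Put $g_i=\frac13-f_i\circ\Lambda$. These functions are bounded and nondecreasing, and they equal $\frac13$ beyond $\omega$. They satisfy
\begin{equation}\label{eq:g}
g_1(u_1)+g_2(u_2)+g_3(u_3)\le0
\end{equation}
at all background points and on all permuted coding segments. Equality holds almost everywhere with respect to each coordinate permutation of $\nu$.

We will use the following fact. If a monotone function is bounded above or below by a continuous function almost everywhere on an open interval, then the bound holds everywhere on that interval.

\smallskip\noindent\textbf{The blocks force affine functions.} For each permuted block, equality in~\eqref{eq:g} holds Lebesgue almost everywhere on its open elliptical region. Substitute $u_3=-u_1-u_2$ and apply $\partial_{u_1}\partial_{u_2}$ in the sense of distributions. This gives $g_3''=0$ on the interior of the third side, and the other two coordinates are treated in the same way. The three affine functions have a common slope and intercepts summing to zero, because their sum vanishes on an open subset of $\Pi$.

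The intervals $(\eta,3)$ and $(2,\omega)$ overlap. Hence
\[
g_i(u)=\sigma_i^-u+\beta_i^-\ \text{ on }(-4,-\eta),\qquad
g_i(u)=\sigma_i^+u+\beta_i^+\ \text{ on }(\eta,\omega).
\]
For $\{i,j,l\}=\{1,2,3\}$, the second block gives $\sigma_i^-=\sigma_j^-=\sigma_l^+$ and $\beta_i^-+\beta_j^-+\beta_l^+=0$. The first block gives $\beta_i^-+\beta_j^++\beta_l^+=0$. So all slopes equal one number $\sigma$, and $\beta_j^-=\beta_j^+=:\beta_j$ with $\sum_j\beta_j=0$.

Replace each $g_i$ by $g_i-\beta_i$. This does not change the sum $\sum_i g_i(u_i)$. Choose $i$ with $\beta_i\le0$, and apply~\eqref{eq:g} to the permutation of $(-\frac72,-\frac72,7)$ that has $7$ in coordinate $i$. We get $-7\sigma+\frac13-\beta_i\le0$, and so $\sigma\ge1/21$.

\smallskip\noindent\textbf{The segments force a weak solution.} Define
\[
h_i(u)=\frac{g_i(u)-\sigma u}{\sigma\delta}.
\]
These functions vanish on $(-4,-\eta)\cup(\eta,\omega)$. Equality on the permuted fillers shows that they vanish almost everywhere on each neutral cell. By monotonicity of $g_i$, they vanish throughout its interior.

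Equality on the permuted negation segments now gives $h_i(u_{v^+}(t))+h_j(u_{v^-}(t))=0$ for all $i\ne j$ and almost every $t$. Because there are three indices, there is a single function $H_v$ with
\[
h_i(u_{v^\pm}(t))=\pm H_v(t)\qquad\text{for all $i$ and almost every $t$.}
\]
Dividing~\eqref{eq:g} by $\sigma\delta$ on the link and sum segments gives~\eqref{eq:link} and~\eqref{eq:sum} almost everywhere. Thus the $H_v$ form a weak solution.

\smallskip\noindent\textbf{The points $a^k$ and $b^k$.} Let $J_k'=u_{Y^+}(J_k)$. By Lemma~\ref{lem:system}(2) and monotonicity, every $u$ in the interior of $J_k'$ satisfies
\[
g_1(u)\le\sigma u\quad(k\in S_0),\qquad
g_1(u)\ge\sigma(u+\delta\gamma_k)\quad(k\in S_1).
\]
Let $y_k$ be the midpoint of $J_k'$, and put $\zeta_k=\min(|J_k'|,\delta\gamma_k)/4$. Define $\Delta_k=\zeta_k/21$ and
\begin{align*}
a^k&=\Lambda(y_k,\ -1,\ 1-y_k-3\zeta_k),\\
b^k&=\Lambda(y_k+\zeta_k,\ -1+\zeta_k,\ 1-y_k-2\zeta_k).
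\end{align*}
These data are rational, computable, and independent of the certificate. Both points lie in $(0,1)^3$, and $a_i^k<b_i^k$ for all $i$.

If $k\in S_0$, the sum $\sum_i g_i$ at the preimage of $b^k$ is at most $0$. If $k\in S_1$, the sum at the preimage of $a^k$ is at least $\sigma(\delta\gamma_k-3\zeta_k)\ge\Delta_k$. Since $\sum_i f_i(\Lambda(u_i))=1-\sum_i g_i(u_i)$, this proves part~(3) and completes the proof of Proposition~\ref{prop:encode}.\qed

\section{Proofs for the Main Results}\label{app:negative}

Let $R$ be given by Proposition~\ref{prop:encode}. By convexity, it contains $\mathbb{E}U=(\frac12,\frac12,\frac12)$. Since $R$ is down-closed, each facet not contained in a coordinate plane has a defining inequality $w\cdot x\le1$ with $w\in\mathbb{Q}_{\ge0}^3$. Let $F(x)$ be the maximum of these linear forms. Then $R=\{x\ge0:F(x)\le1\}$. After clearing denominators, $F$ is a symmetric max-sum rule, computable from the indices of $S_0$ and $S_1$.

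We have $E_\eps(F)\subseteq\eps R$, with equality for $\eps\le2/3$. The substitution $x\mapsto\eps x$ identifies the certificates of cost $\eps$ for $\eps R$ with the certificates of cost $1$ for $R$.

\subsection{Proof for Undecidability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $S_0\cap S_1=\emptyset$, then $F$ is valid by Proposition~\ref{prop:encode}(2) and Theorem~\ref{thm:cert}. Conversely, suppose that $F$ is valid at one level $\eps\le2/3$. Then $R$ has a certificate of cost $1$. Any $k\in S_0\cap S_1$ would give
\[
1\le\sum_i f_i(b_i^k)\le\sum_i f_i(a_i^k)\le1-\Delta_k,
\]
which is impossible. Therefore, for each $\eps\le2/3$,
\begin{equation}\label{eq:equiv}
F\text{ is valid}\iff F\text{ is valid at level }\eps\iff S_0\cap S_1=\emptyset .
\end{equation}
Taking $S_1=\N$ reduces the emptiness problem for c.e.\ sets to both validity problems. Membership in $\Pi^0_1$ is Theorem~\ref{thm:positive}(2). For $n>3$, we add unused tests.

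Finally, let $P$ be a $p$-vector, and let $D_i$ be the distribution function of $P_i$. With an independent uniform variable $V$, put
\[
U_i'=D_i(P_i-)+V\bigl(D_i(P_i)-D_i(P_i-)\bigr).
\]
Then $U_i'$ is uniform and $U_i'\le D_i(P_i)\le P_i$. Since $F$ is nondecreasing and symmetric, replacing $P$ by a uniformly random permutation of $U'$ cannot lower the rejection probability. Restricting to exchangeable vectors with uniform marginals therefore does not change validity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(1) A $\Pi^0_1$-complete set is not c.e. Adding the decidable theory of $\R$ keeps the set of theorems c.e.

(2) Consider the procedure that rejects all three hypotheses when $F(p)\le0.05$, and rejects none otherwise. If all null hypotheses are true, its false discovery rate is its rejection probability. If none is true, the rate is $0$. If one or two are true, at most $2/3$ of the rejections are false. A rejection also requires $p_i\le0.075$ for a true null hypothesis $i$, since $R\subseteq[0,3/2]^3$. The rate is then at most $\frac23\cdot0.075=0.05$. Thus the procedure controls the rate iff $F$ is valid at level $0.05$.

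(3) Apply~\eqref{eq:equiv} with $\eps=1/2$ to the polytope $\frac12R$, and use the reduction to uniform marginals above.
\end{proof}

\subsection{Proof for Noncomputability}

\begin{proof}[Proof of Theorem~\ref{thm:noncomp}]
Let $S_0,S_1$ be disjoint inseparable c.e.\ sets. The corresponding rule $F$ is valid by~\eqref{eq:equiv}.

(1) Let $(f_i)$ be a certificate of cost $0.05$ for $E_{0.05}(F)$. By Proposition~\ref{prop:encode}(3) and monotonicity, the number $\sum_i f_i(0.05\,b_i^k)$ is at least $1$ for $k\in S_0$, and at most $1-\Delta_k$ for $k\in S_1$. Computing it to within $\Delta_k/3$ would separate the two sets.

(2) Let $G\le F$ be a computable $p$-merging function. For $\eps\le1/2$, Theorem~\ref{thm:cert} and rescaling give a certificate $f^\eps$ of cost $1$ for $\eps^{-1}E_\eps(G)$. This set contains $R$, so Proposition~\ref{prop:encode}(3) applies to $f^\eps$.

Put $q^k=(a^k+b^k)/8$, and compute a rational $\eps_k\in(\frac14,\frac12]$ with $\eps_ka^k\le q^k$. If $k\in S_1$, then $G(q^k)>\eps_k$. Otherwise $a^k$ would lie in $\eps_k^{-1}E_{\eps_k}(G)$, whereas $\sum_i f_i^{\eps_k}(a_i^k)<1$. If we had $G(q^k)\le\frac14$ for all $k\in S_0$, approximating $G(q^k)$ would separate $S_0$ from $S_1$. Hence $G(q^k)>\frac14$ for some $k\in S_0$.

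Fix this $k$, and let $\mathcal{B}=\{p:0\le p\le b^k/4\}$. Define $G'=\min(G,\frac14)$ on $\mathcal{B}$, and $G'=G$ elsewhere. This function is Borel, nondecreasing, and computable. It is strictly less than $G$ on the box between $q^k$ and $b^k/4$, which has positive volume. We check its validity at each level $\eps$.
\begin{itemize}
\item If $\eps<\frac14$, then $E_\eps(G')=E_\eps(G)$.
\item If $\frac14\le\eps\le\frac12$, then $E_\eps(G')=E_\eps(G)\cup\mathcal{B}$. Every point of $\eps^{-1}\mathcal{B}$ is at most $b^k$, and $\sum_i f_i^\eps(b_i^k)\ge1$. Thus $f^\eps$ is also a certificate for $\eps^{-1}E_\eps(G')$, and Theorem~\ref{thm:cert} applies.
\item If $\eps>\frac12$, then $G\le F\le F(\frac14,\frac14,\frac14)\le\frac12$ on $\mathcal{B}$, so again $E_\eps(G')=E_\eps(G)$.
\end{itemize}
Hence $G'$ is a $p$-merging function, as required.
\end{proof}

\end{document}
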